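# Variational Bayes finds the rank of a partially observed matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variational Bayesian matrix factorization is usually run with more components than the data require, and the surplus components switch off on their own. A condition under which this reveals the true rank is known for fully observed matrices, where the free energy can be minimized in closed form. We establish such a condition for matrix completion. Suppose each entry of an incoherent $d\times d$ low-rank matrix is observed with probability $p$, in Gaussian noise of variance $\sigma^2$. We show that every global minimizer of the empirical variational free energy keeps exactly one component for each singular value above $1.585\ldots\times\sigma\sqrt{d/p}$ and sets all other components to zero. The constant is sharp, and the method is given neither the rank nor the noise level. When the width, the incoherence and the entrywise signal-to-noise ratio are bounded, $d\,\mathrm{polylog}(d)$ observations suffice.

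## 1 Introduction

Fitting a latent factor model requires choosing the number of factors. Variational Bayes offers an appealing shortcut: start with too many, give each one its own prior variance, and learn these variances together with an approximate posterior. Many variances then collapse to zero [4]. The method became a standard tool for collaborative filtering [10, 14] and matrix completion [2], where most entries are missing. Its pruning is partly a by-product of the mean-field approximation, however, and need not agree with exact Bayesian inference [11].

For fully observed matrices, the picture is essentially complete. Nakajima, Sugiyama, Babacan and Tomioka [12] computed the global minimizer of the free energy from a singular value decomposition. The same authors then derived the condition for perfect recovery of the rank [13]. Their argument relies on rotational invariance, which missing entries destroy. For matrix completion, Alquier and Ridgway [1] proved prediction rates for variational approximations of tempered posteriors, and Kawasumi and Takeda [8] derived approximate solutions under a sparse prior. Neither work determines how many components survive. To our knowledge, the following question has remained open.

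> *When does variational Bayes select the correct rank if most of the matrix is missing?*

### 1.1 Problem setting: variational Bayesian matrix completion

Let $\Omega\subset[d]\times[d]$ contain each pair independently with probability $p$, and set $m=|\Omega|$. We observe
$$Y_{ij}=(M_\natural)_{ij}+\sigma\xi_{ij},\qquad (i,j)\in\Omega,$$
with independent standard Gaussian $\xi_{ij}$. Write the ground truth as
$$M_\natural=\sigma\sqrt{d/p}\;U_\natural\,\mathrm{diag}(\theta_1,\dots,\theta_r)\,V_\natural^\top,\qquad \theta_1\ge\dots\ge\theta_r\ge0,$$
where $U_\natural,V_\natural$ have orthonormal columns. We assume that all their rows have squared norm at most $\mu r/d$, and that the entries of $M_\natural$ are at most $\beta\sigma$ in absolute value, for some $\mu,\beta\ge1$.

The fitted model is $U\Gamma V^\top$, with $U,V\in\mathbb R^{d\times k}$ and width $k\ge r$. Both factors have the standard Gaussian prior $\pi$. The hyperparameters are the noise variance $\tau>0$ and $\Gamma=\mathrm{diag}(\gamma_1,\dots,\gamma_k)$, where $\gamma_1\ge\dots\ge\gamma_k\ge0$. This is a reparameterization of the model with one prior variance per column, and $\gamma_l=0$ means that component $l$ is pruned.

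Empirical variational Bayes minimizes the free energy
$$F(q,\Gamma,\tau)=\frac1\tau\,\mathbb E_q\|Y-U\Gamma V^\top\|_\Omega^2+m\log\tau+\mathcal K,\qquad \mathcal K:=2\,\mathrm{KL}(q_U\|\pi)+2\,\mathrm{KL}(q_V\|\pi), \tag{1}$$
over $\Gamma$, $\tau$ and all product distributions $q=q_U\otimes q_V$. Here $\|\cdot\|_\Omega$ is the Euclidean norm of the observed entries. The resulting estimate is $\widehat M=\mathbb E_q[U\Gamma V^\top]$.

### 1.2 Main result and outline of the paper

Let $\theta_c=1.5852\ldots$ be the positive solution of $\theta^2=2\log(1+\theta^2)$, and put $r_c=\#\{l:\theta_l>\theta_c\}$.

**Theorem 1.1 (Rank selection).** *There is a numerical constant $C_0$ with the following property. Let $d\ge3$ and $\varepsilon\in(0,1/100]$. Suppose that $|\theta_l-\theta_c|\ge\varepsilon$ for all $l$ and*
$$pd\ge\big(k\mu\beta\log(d)/\varepsilon\big)^{C_0}.$$
*With probability at least $1-d^{-5}$, the free energy (1) attains its minimum, and every global minimizer satisfies:*

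1. ***Pruning.*** *Exactly $r_c$ of the $\gamma_l$ are nonzero, and $\operatorname{rank}\widehat M=r_c$.*
2. ***Hyperparameters.*** *$|\tau/\sigma^2-1|\le\varepsilon$. For $l\le r_c$, the number $d\gamma_l$ is within a factor $1\pm\varepsilon$ of the $l$-th singular value of $M_\natural$.*
3. ***Estimation.*** *$\|\widehat M-M_\natural\|_F^2\le C_0\sigma^2kd\log(d)/p+\varepsilon\|M_\natural\|_F^2$.*

Outside the $\varepsilon$-window, the rank is therefore recovered if and only if the smallest nonzero singular value exceeds $\theta_c\sigma\sqrt{d/p}$. At $p=1$ this is the threshold of [13] for square matrices of fixed rank. Theorem 1.1 shows that it persists, with $\sigma^2$ replaced by $\sigma^2/p$, down to polylogarithmically many observations per row.

The expected loss in (1) is the loss of the posterior mean plus curvature terms. When all rows share one posterior covariance, the curvature terms that involve the mean are norms of the factors weighted by the number of observations in each row and column. Ding, Drusvyatskiy, Fazel and Harchaoui [6, Lemmas 3.1 and 5.2] derived this form for the Hessian trace and compared it with its fully observed counterpart. We use that comparison in our upper bound on the free energy.

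The lower bound faces two obstacles. First, every row has its own covariance, and the posterior may put most of its weight on a few rows and columns where the sample is unrepresentative. Second, there is no tuning parameter to absorb a lost constant. In normalized units the noise has spectral norm about $2$, while a component survives above $\theta_c+1/\theta_c\approx2.216$.

Section 2 treats the fully observed objective, and Section 3 collects properties of the sample. Section 4 gives the upper bound and shows that a nonzero $\gamma_l$ cannot be very small. Section 5 proves a matching lower bound. Its key step is that the noise fitted by exceptional rows and columns is paid for by the prior variance they consume. Section 6 completes the proof.

**Notation.** By rescaling we take $\sigma=1$. Put $D=pd$ and $N=k\mu\beta\log(d)/\varepsilon$. The letters $c,C$ denote positive numerical constants. We write $\tilde O(x)$ for a quantity of norm at most $N^Cx$, and $\tilde o(x)$ for one of norm at most $N^CD^{-c}x$. Only finitely many such bounds occur. By choosing $C_0$ large, we can make each $\tilde o(1)$ smaller than any prescribed power of $1/N$. Note that $\theta_1^2\le\beta^2D\le d^2$.

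We regard rows and columns as the $2d$ *nodes* of a bipartite graph with edge set $\Omega$, and write $i\sim j$ for adjacent nodes. The row of $U$ or $V$ at node $i$ is $w_i\in\mathbb R^k$. Under $q$ it has mean $\bar w_i$, covariance $S_i$ and second moment $P_i$.

The spectral norm is $\|\cdot\|$, the Euclidean norm is $|\cdot|$, and $A^\sharp=\begin{pmatrix}0&A\\A^\top&0\end{pmatrix}$. Scalar functions act on symmetric matrices through their eigenvalues. With $\mathcal P_\Omega$ zeroing the unobserved entries, define
$$\Xi=\mathcal P_\Omega(\xi)/\sqrt D,\qquad X=\Xi^\sharp,\qquad Q=\mathrm{diag}(U_\natural,V_\natural),\qquad \Delta=U\Gamma V^\top-M_\natural.$$
The excess loss and the target value are
$$\mathcal E=\mathbb E_q\|\xi-\Delta\|_\Omega^2-\|\xi\|_\Omega^2,\qquad F_*=\sum_{l\le r_c}2\log(1+\theta_l^2)+\sum_{l>r_c}\theta_l^2.$$

## 2 The fully observed objective

Define $g(x)=x-1-\log x$ for $x\ge1$ and $g(x)=0$ otherwise. With full observations, a component of normalized scale $t$ fitted to a singular value $s$ contributes
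$$\mathcal J_s(t)=t^2-2g(st)$$
to the normalized free energy. The first lemma is a quantitative form of the square case of the calculation in [12, 13]. Let $\vartheta_0=1.558\ldots$ solve $\vartheta_0+1/\vartheta_0=2.2$, and put
$$\Psi(\vartheta)=\min\{0,\;2\log(1+\vartheta^2)-\vartheta^2\}.$$

**Lemma 2.1 (One component).** *Let $\vartheta\ge\vartheta_0$ and $s=\vartheta+1/\vartheta$. Then $\min_{t\ge0}\mathcal J_s(t)=\Psi(\vartheta)$. If $|\vartheta-\theta_c|\ge\varepsilon/2$ and $t\ge0$ satisfies $\mathcal J_s(t)\le\Psi(\vartheta)+\eta$ with $\eta<\varepsilon/2$, then $(t-\vartheta\mathbf 1\{\vartheta>\theta_c\})^2\le3\eta$.*

*Proof.* The function equals $t^2$ on $[0,1/s]$ and has derivative $2(t-\vartheta)(t-1/\vartheta)/t$ afterwards. So it increases up to $1/\vartheta$, decreases up to $\vartheta$, and then increases. Its value at $\vartheta$ is $2\log(1+\vartheta^2)-\vartheta^2$, which proves the first claim. As a function of $\vartheta\ge\vartheta_0$, this value has slope below $-1$. Its magnitude is therefore at least $\varepsilon/2$.

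If $\vartheta<\theta_c$, then $\mathcal J_s\ge\varepsilon/2$ on $[1/s,\infty)$, and hence $t^2\le\eta$. If $\vartheta>\theta_c$, the derivative formula gives $\mathcal J_s(t)-\Psi(\vartheta)\ge(t-\vartheta)^2/3$ for $t\ge1$. On $[0,1]$ the difference is at least $\min\{\varepsilon/2,(\vartheta-1)^2/3\}>\eta$. ∎

**Lemma 2.2 (Several components).** *Let $\Sigma$ be symmetric with eigenvalues $s_l=\vartheta_l+1/\vartheta_l$, where $\vartheta_1\ge\dots\ge\vartheta_k\ge\vartheta_0$. Let $T\succeq0$ have eigenvalues $t_1\ge\dots\ge t_k$. Define*
$$\mathcal J(T)=\operatorname{tr}T^2-2\operatorname{tr}g(\Sigma^{1/2}T\Sigma^{1/2}),\quad \eta=\mathcal J(T)-\sum_l\Psi(\vartheta_l),\quad \Lambda=\max(T^{1/2}\Sigma T^{1/2},1).$$
*Then $\eta\ge\sum_l(\mathcal J_{s_l}(t_l)-\Psi(\vartheta_l))\ge0$. Moreover, every $W\succeq0$ satisfies*
$$\log\det\big(I+\tfrac23\Lambda^{-1/2}TWT\Lambda^{-1/2}\big)\le\log\det(I+W)+\eta/12. \tag{2}$$

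*Proof.* By Horn's inequality, the eigenvalues of $\Sigma^{1/2}T\Sigma^{1/2}$ are log-majorized by $(s_lt_l)$. Since $g(e^x)$ is convex and nondecreasing, the first claim follows. The bound $\mathcal J\ge\sum_l\Psi(\vartheta_l)$ extends to all symmetric matrices, because passing to the positive part does not increase $\mathcal J$.

Let $G=(T-\Sigma)_+$, with decreasing eigenvalues $e_l$. The function $\ell(x)=x-g(x)$ is nondecreasing, and
$$\mathcal J(T)=\|T-\Sigma\|_F^2-\operatorname{tr}\Sigma^2+2\operatorname{tr}\ell(\Sigma^{1/2}T\Sigma^{1/2}).$$
Thus $\mathcal J(T)\ge\mathcal J(T-G)+\|G\|_F^2$, and so $\|G\|_F^2\le\eta$.

From $\Lambda\succeq T^{1/2}\Sigma T^{1/2}$ we get $T^{1/2}\Lambda^{-1}T^{1/2}\preceq\Sigma^{-1}$. Since $T\preceq\Sigma+G$ and $\Sigma\succeq2I$, the $l$-th eigenvalue of $T\Lambda^{-1}T$ is at most $1+e_l/2$. Hence $L=\max(\frac23T\Lambda^{-1}T,1)$ satisfies
$$\log\det L\le\sum_l(e_l-1)_+/3\le\eta/12.$$
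Finally, the determinant on the left of (2) is at most $\det(I+LW)=\det L\,\det(L^{-1}+W)\le\det L\,\det(I+W)$. ∎

## 3 Properties of the sample

**Lemma 3.1 (Sampling and noise).** *With probability at least $1-d^{-7}$, the following hold for all sets $I,J\subset[d]$.*

*(a) Every node has degree $D+\tilde O(\sqrt D)$, and $\|\mathcal P_\Omega(\mathbf 1\mathbf 1^\top)-p\mathbf 1\mathbf 1^\top\|=\tilde O(\sqrt D)$.*

*(b) $|\Omega\cap(I\times J)|\le Cp|I||J|+C\max(|I|,|J|)\log d$.*

*(c) $\max|\xi_{ij}|\le C\sqrt{\log d}$, $\|\xi\|_\Omega^2=m(1+\tilde o(1))$, and $\|X\|\le2.01$.*

*(d) Every $A$ of rank at most $2k$ supported on $I\times J$ satisfies*
$$\langle\mathcal P_\Omega\xi,A\rangle\le C\sqrt{k(|I|+|J|)\log d}\;\|A\|_\Omega.$$

*Proof.* Parts (a), (b) and the first two claims of (c) follow from the Chernoff and matrix Bernstein inequalities and union bounds.

For a $d\times d$ matrix with independent $N(0,b_{ij}^2)$ entries and any fixed $\zeta>0$, Bandeira and van Handel [3] bound the expected norm by
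$$(1+\zeta)\big(\max_i|b_{i\cdot}|+\max_j|b_{\cdot j}|\big)+C_\zeta\max_{ij}|b_{ij}|\sqrt{\log d}.$$
Given $\Omega$ as in (a), this yields $\mathbb E\|X\|\le2.005$. The norm is $D^{-1/2}$-Lipschitz in $\xi$, so Gaussian concentration completes (c).

For (d) we count sign patterns, as in [15]. Warren's theorem [16] states that $n'\ge n$ quadratic polynomials in $n$ variables have at most $(Cn'/n)^n$ sign patterns. The entries of $A$ are quadratic in $n=2k(|I|+|J|)$ variables. Normalize $\|A\|_\Omega=1$ and compare each entry with a grid of spacing $d^{-3}$ in $[-1,1]$. One representative per pattern gives an entrywise $d^{-3}$-net on $\Omega$ of size $d^{Cn}$. A Gaussian tail bound and a union bound over the net and over $I,J$ prove (d). The approximation error is at most $d^{-1}\max|\xi_{ij}|$. ∎

For a power series $\varphi(\lambda)=\sum_n\varphi_n\lambda^n$, set $[\varphi]=\sum_n|\varphi_n|(2.1)^n$. Write $\int\varphi$ for its integral against the semicircle law on $[-2,2]$.

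**Lemma 3.2 (Isotropy).** *With probability at least $1-2d^{-7}$, all $\varphi$ with $[\varphi]<\infty$ satisfy*
$$\Big\|Q^\top\varphi(X)Q-\big({\textstyle\int}\varphi\big)I\Big\|+\max_i\Big|\varphi(X)_{ii}-{\textstyle\int}\varphi\Big|\le\tilde o(1)[\varphi],\qquad \max_{i,l}|(\varphi(X)Q)_{il}|\le\tilde O(d^{-1/2})[\varphi].$$

*Proof.* It suffices to treat the powers $X^n$. Condition on $\Omega$ as in Lemma 3.1(a), and first let $n\le n_0=c\log D$.

For fixed unit vectors $u,v$, the gradient of $u^\top X^nv$ in $\xi$ has norm at most $2n\|X\|^{n-1}/\sqrt D$. The $L^a$ norm of $\|X\|$ is at most $3$ for $a\le cD$. The Gaussian inequality $\|f-\mathbb Ef\|_{L^a}\le C\sqrt a\,\|\nabla f\|_{L^a}$ thus shows that $u^\top X^nv$ has variance at most $C^n/D$. It also shows that $u^\top X^nv$ is within $C^n\sqrt{\log(d)/D}$ of its mean with probability at least $1-d^{-20}$.

The law of $X$ is invariant under conjugation by diagonal sign matrices, so $\mathbb EX^n$ is diagonal. Gaussian integration by parts gives
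$$\mathbb E(X^n)_{jj}=\frac1D\sum_{i\sim j}\sum_{a+b=n-2}\mathbb E\big[(X^a)_{ii}(X^b)_{jj}+(X^a)_{ij}(X^b)_{ij}\big].$$
The second products contribute at most $n3^n/D$, by Cauchy–Schwarz. The semicircle moments satisfy $c_n=\sum_{a+b=n-2}c_ac_b$. Using the variance and degree bounds, we find that $e_n=\max_j|\mathbb E(X^n)_{jj}-c_n|$ obeys
$$e_0=e_1=0,\qquad e_n\le C^n\tilde O(D^{-1/2})+2\sum_{a\le n-2}3^{n-2-a}e_a.$$
Induction gives $e_n\le C_1^n\tilde O(D^{-1/2})$. If the constant in $n_0$ is small enough, all these errors are $\tilde o(1)$. For $n>n_0$, the trivial error bound $2(2.01)^n$ is already $\tilde o(1)(2.1)^n$. This proves the first estimate.

For the second, conjugate $X$ by independent random signs $\epsilon_j$. Then $(X^nQ)_{il}$ becomes $\epsilon_i\sum_j(X^n)_{ij}\epsilon_jQ_{jl}$. Hoeffding's inequality bounds this by $C\sqrt{(n+1)\log d}\,\|X\|^n\sqrt{\mu r/d}$, simultaneously for all $n,i,l$, with probability at least $1-d^{-10}$. ∎

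From now on we work on the events of these two lemmas.

## 4 Regularity of minimizers

### 4.1 An upper bound on the free energy

We build a trial posterior from the resolvent vectors familiar from spiked matrix models [5].

**Lemma 4.1 (Trial posterior).** *Some $(q,\Gamma)$ satisfies*
$$\mathcal E=d\sum_{l>r_c}\theta_l^2+\tilde o(d),\qquad \mathcal K=2d\sum_{l\le r_c}\log(1+\theta_l^2)+\tilde o(d).$$

*Proof.* For $l>r_c$, take $\gamma_l=0$ and use the prior. Fix $l\le r_c$, write $\theta=\theta_l$, and let $u,v$ be the $l$-th columns of $U_\natural,V_\natural$. Set
$$\rho=\frac{\theta^2}{\theta^2+1},\quad\omega=\frac{\theta^2}{\theta^2-1},\quad\kappa=\frac\rho\omega,\quad \varphi(\lambda)=\frac{\theta\lambda-1}{\theta+1/\theta-\lambda},\quad \binom{f}{f'}=\varphi(X)\binom uv.$$
We have $[\varphi]\le C$ and $\varphi=\sum_{n\ge1}\theta^{1-n}\mathsf U_n$, where the $\mathsf U_n$ are the orthonormal Chebyshev polynomials of the semicircle law. Therefore
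$$\textstyle\int\varphi=0,\qquad\int\varphi^2=\omega,\qquad\int\lambda\varphi=1,\qquad\int\lambda\varphi^2=2\omega/\theta.$$
The matrix $\mathrm{diag}(I,-I)$ anticommutes with $X$ and preserves the range of $Q$, so Lemma 3.2 also evaluates inner products of the individual blocks. Up to $\tilde o(1)$, it gives
$$u^\top f=v^\top f'=u^\top\Xi v=0,\quad |f|^2=|f'|^2=\omega,\quad u^\top\Xi f'+f^\top\Xi v=2,\quad f^\top\Xi f'=2\omega/\theta.$$
Vectors belonging to different $l$ are orthogonal up to the same error.

Take $\gamma_l=\theta/\sqrt D$. Give the $l$-th columns of $U$ and $V$ independent Gaussian entries of variance $1-\rho$, with means $\sqrt{d\kappa}(u+f/\theta)$ and $\sqrt{d\kappa}(v+f'/\theta)$. Both means have squared norm $d\rho+\tilde o(d)$, which gives the formula for $\mathcal K$.

This component contributes $\sqrt{d/p}\,A_l$ to $\mathbb E_q\Delta$, where
$$A_l=\theta(\kappa-1)uv^\top+\kappa(uf'^\top+fv^\top)+(\kappa/\theta)ff'^\top.$$
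For $l>r_c$, the corresponding matrix is $A_l=-\theta_luv^\top$. All coefficients are bounded by a numerical constant, and all the vectors have entries $\tilde O(d^{-1/2})$. Expanding the square and applying the spectral bound in Lemma 3.1(a) to entrywise products of these vectors gives
$$\|\mathbb E_q\Delta\|_\Omega^2=p\|\mathbb E_q\Delta\|_F^2+\tilde o(d)=d\sum_l\|A_l\|_F^2+\tilde o(d).$$

For $l\le r_c$, up to $\tilde o(1)$, we have $\|A_l\|_F^2=\theta^2(\rho^2-2\kappa+1)$ and $\langle\Xi,A_l\rangle=2\rho$. The posterior variance of the component, summed over $\Omega$, is a degree-weighted sum. By Lemma 3.1(a), it equals $d\theta^2(1-\rho^2)+\tilde o(d)$. The total contribution to $\mathcal E/d$ is thus
$$2\theta^2(1-\kappa)-4\rho+\tilde o(1)=\tilde o(1).$$
Each $l>r_c$ contributes $\theta_l^2+\tilde o(1)$. ∎

**Lemma 4.2 (Minimizers).** *The minimum of (1) is attained, and every minimizer has the following properties.*

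*(a) $\tau=1+\tilde o(1)$, $\;\mathcal E+\mathcal K\le dF_*+\tilde o(d)$, and $\mathbb E_q\|\Delta\|_\Omega^2+\mathcal K\le Ckd\log d$.*

*(b) The $w_i$ are independent Gaussians. With $H_i=\sum_{j\sim i}\Gamma P_j\Gamma$,*
$$S_i=(I+H_i/\tau)^{-1}\preceq I,\qquad(\tau I+H_i)\bar w_i=\sum_{j\sim i}Y_{ij}\Gamma\bar w_j.$$

*(c) The $P_i$ sum to $dI$ over the rows, and also over the columns. Consequently $\mathcal K=-\sum_i\log\det S_i$.*

*(d) $\|\Gamma\|\le\exp(\tilde O(1))$.*

*Proof.* Lemma 3.1(d) gives $\mathcal E\ge\frac12\mathbb E_q\|\Delta\|_\Omega^2-Ckd\log d$. The optimal noise variance is therefore positive, and equals $\tau=(\|\xi\|_\Omega^2+\mathcal E)/m$. Eliminating it leaves, up to an additive constant,
$$\Phi=m\log(1+\mathcal E/\|\xi\|_\Omega^2)+\mathcal K.$$
The trial posterior has $\Phi=dF_*+\tilde o(d)\le Ckd\log d$. Since $m=dD(1+\tilde o(1))$, any point that is at least as good has $|\mathcal E|+\mathcal K\le Ckd\log d$. At such a point $\Phi=\mathcal E+\mathcal K+\tilde o(d)$. This proves (a).

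With everything else fixed, the Gibbs variational principle shows that the unique optimal $q_U$ is the Gaussian in (b), and likewise for $q_V$. We may thus minimize over products of Gaussians. In that family, bounded $\mathcal K$ confines the means and covariances to a compact set of nondegenerate laws. The inequality
$$\operatorname{tr}(\Gamma S_i\Gamma S_j)\le\mathbb E_q\|\Delta\|_\Omega^2\qquad(i\sim j) \tag{3}$$
then bounds $\Gamma$. Hence a minimizer exists, and every minimizer satisfies (b).

The substitution $(U,\Gamma)\mapsto(UA,A^{-1}\Gamma)$ preserves the loss. It is admissible because rotations of $U$ and $V$ make $A^{-1}\Gamma$ diagonal again. Its effect on $\mathcal K$ is $\operatorname{tr}(A^\top\mathbb E_q[U^\top U]A)-2d\log|\det A|$ plus a constant. Stationarity at $A=I$ gives $\mathbb E_q[U^\top U]=dI$. The same holds for $V$, which proves (c).

By (a)–(c), at least half of the rows and half of the columns have $S_i\succeq\exp(-\tilde O(1))I$. Lemma 3.1(a) provides an edge between these two sets, and (3) yields (d). ∎

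### 4.2 Active components cannot be small

The next lemma will convert approximate pruning into exact pruning.

**Lemma 4.3 (Gap).** *At every minimizer, each $\gamma_l$ is either zero or at least $N^{-C}D^{-1/2}$.*

*Proof.* Let $R=\mathcal P_\Omega(Y-U\Gamma V^\top)$, a random matrix under $q$. We first show that
$$\mathbb E_q\|R\|^2=\tilde O(D). \tag{4}$$
By Lemma 4.2(b), the row or column of $R$ at node $i$ has expected squared norm at most $\sum_{j\sim i}Y_{ij}^2+k\tau=\tilde O(D)$. Its entries are quadratic polynomials in Gaussian variables. Hypercontractivity with exponent of order $\log d$ therefore bounds the expected maximum of these $2d$ squared norms by $\tilde O(D)$. The same then holds for $A=\mathcal P_\Omega\Delta=\mathcal P_\Omega\xi-R$.

Let $\varrho$ be the largest row or column norm of $A$. Cauchy–Schwarz and Lemma 3.1(b) give
$$\sum_{I\times J}|A_{ij}|\le|\Omega\cap(I\times J)|^{1/2}\min\Big\{\|A\|_F,\;\varrho\sqrt{\min(|I|,|J|)}\Big\}\le C\big(\sqrt p\|A\|_F+\varrho\sqrt{\log d}\big)\sqrt{|I||J|}.$$
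By decomposition into level sets, a nonnegative unit vector is a nonnegative combination of normalized indicators with total weight at most $\sqrt{1+\log d}$. Hence $\|A\|=\tilde O(\sqrt p\|A\|_F+\varrho)$. Lemmas 4.2(a) and 3.1(c) now give (4).

Let $u,v$ be the $l$-th columns of $U,V$, and let $U',V'$ be the remaining columns. Put $a=\mathbb E_q[u\mid U']$ and $b=\mathbb E_q[v\mid V']$. The shear $u\mapsto u+xa$ preserves entropy, so stationarity at $x=0$ gives
$$\tau\,\mathbb E_q|a|^2=\gamma_l\,\mathbb E_q[a^\top Rv].$$
Moreover,
$$\mathbb E_q[a^\top R(v-b)]=-\gamma_l\sum_{(i,j)\in\Omega}\mathbb E_qa_i^2\;\mathbb E_q(v_j-b_j)^2\le0.$$
Since $a$ and $b$ are independent, we obtain
$$\tau\,\mathbb E_q|a|^2\le\gamma_l\big(\mathbb E_q\|R\|^2\;\mathbb E_q|a|^2\;\mathbb E_q|b|^2\big)^{1/2}.$$
The same bound holds for $\tau\,\mathbb E_q|b|^2$.

If $\gamma_l^2\,\mathbb E_q\|R\|^2<\tau^2$, these two inequalities force $a=b=0$. The expected loss then depends on $\gamma_l$ only through the term $\gamma_l^2\,\mathbb E_q\|uv^\top\|_\Omega^2$, so optimality forces $\gamma_l=0$. Combining this with (4) proves the lemma. ∎

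## 5 A matching lower bound

Fix a minimizer. We split the nodes into a *core*, on which the sample behaves like a complete matrix, and a small set of *exceptional* nodes.

### 5.1 The core

The construction is an instance of iterative outlier removal [7].

**Lemma 5.1 (Core).** *There are sets $I$ of rows and $J$ of columns, each omitting $\tilde o(d)$ nodes, such that*
$$\mathbb E_q\|\Delta_{I\times J}\|_\Omega^2=p\,\mathbb E_q\|\Delta_{I\times J}\|_F^2+\tilde o(d).$$

*Proof.* Append to $w_i$ the corresponding row of $U_\natural$ or $V_\natural$, and let $\mathbf P_i$ be the second moment of the resulting vector. Then $\mathbb E_q\Delta_{ij}^2=\langle\mathbf P_i,G\mathbf P_jG^\top\rangle$ for one fixed matrix $G$.

Put $B=D^{1/8}$ and $\mathbf P_I=\sum_{i\in I}\mathbf P_i$. Starting from all rows, repeatedly delete a row with $\operatorname{tr}(\mathbf P_I^{-1}\mathbf P_i)>B/d$. Each deletion decreases $\log\det\mathbf P_I$ by at least $B/d$. Initially the determinant is at most $d^k$.

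As long as at most $d/(2\mu r)$ rows have been deleted, the ground-truth block of $\mathbf P_I$ has eigenvalues at least $1/2$. Its Schur complement dominates $\sum_{i\in I}S_i$, and Lemma 4.2 supplies a remaining row with $\det S_i\ge\exp(-\tilde O(1))$. Thus $\log\det\mathbf P_I\ge-\tilde O(1)$. The procedure must therefore stop after $\tilde O(d/B)$ steps. Construct $J$ in the same way.

Change coordinates so that $\mathbf P_I$ and $\mathbf P_J$ are identity matrices. Then $\mathbb E_q\|\Delta_{I\times J}\|_F^2=\|G\|_F^2$, and $\|\mathbf P_i\|_F\le B/d$ on the core. The matrix $(\mathbb E_q\Delta_{ij}^2)_{I\times J}$ consequently has nuclear norm at most $B^2\|G\|_F^2/d$. By Lemma 3.1(a), the two quantities in the statement agree up to relative error $\tilde O(B^2/\sqrt D)=\tilde o(1)$. The one on the left is $\tilde O(d)$ by Lemma 4.2(a). ∎

Let $\Theta_c$ equal $\sqrt{p/d}\,M_\natural$ on $I\times J$ and zero elsewhere. Obtain $Q_c$ from $Q$ by zeroing the exceptional rows and multiplying on the right by the inverse square root of the resulting Gram matrix. Incoherence gives $\|Q_c-Q\|=\tilde o(1)$. Hence the first estimate of Lemma 3.2 holds with $Q_c$ in place of $Q$.

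**Lemma 5.2 (The signal on the core).** *There are $\vartheta_1\ge\dots\ge\vartheta_k\ge\vartheta_0$ and subspaces $\mathcal V_l\subset\mathbb R^{2r}$ of codimension at most $l-1$ such that:*

*(a) $\vartheta_l=(1+\tilde o(1))\theta_l$ and $\vartheta_l\ge\theta_c+\varepsilon/2$ for $l\le r_c$, while $\vartheta_l\le\theta_c-\varepsilon/2$ for $l>r_c$;*

*(b) $\sum_l\Psi(\vartheta_l)+\|\Theta_c\|_F^2+2\langle\Xi,\Theta_c\rangle=F_*+\tilde o(1)$;*

*(c) $z^\top(\Theta_c^\sharp+X)z\le(\vartheta_l+1/\vartheta_l)|z|^2$ whenever $Q_c^\top z\in\mathcal V_l$.*

*Proof.* Put $A=Q_c^\top XQ_c=\tilde o(1)$, and write $Q_c^\top(\Theta_c^\sharp+X)Q_c=(\Theta')^\sharp$. The singular values of the $r\times r$ matrix $\Theta'$ satisfy
$$\theta_l'=(1+\tilde o(1))\theta_l+\tilde o(1),\qquad \sum_l\theta_l'^2=\|\Theta_c\|_F^2+2\langle\Xi,\Theta_c\rangle+\tilde o(1).$$
Set $\theta'_l=0$ for $l>r$.

Let $\vartheta\ge\vartheta_0$ and $s=\vartheta+1/\vartheta$. We have $\int(s-\lambda)^{-1}=1/\vartheta$ and
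$$\frac1{s-\lambda}=\frac1s+\frac\lambda{s^2}+\frac1{s^3}\cdot\frac{s\lambda^2}{s-\lambda}.$$
Lemma 3.2, applied to the last factor, gives $Q_c^\top(s-X)^{-1}Q_c=\vartheta^{-1}I+A/s^2+\tilde o(s^{-3})$. Inverting, we find one $\delta=\tilde o(1)$ such that, for all $\vartheta\ge\vartheta_0$,
$$\big(Q_c^\top(s-X)^{-1}Q_c\big)^{-1}\succeq(\vartheta-\delta/\vartheta)I-A.$$
Minimizing $z^\top(s-X)z$ subject to $Q_c^\top z=y$ now yields
$$z^\top(s-X-\Theta_c^\sharp)z\ge y^\top\big(\vartheta-\delta/\vartheta-(\Theta')^\sharp\big)y.$$

Take $\vartheta_l=x_l+\delta/x_l$ with $x_l=\max(\vartheta_0,\theta_l')$. Let $\mathcal V_l$ be orthogonal to the top $\min(l-1,r)$ eigenvectors of $(\Theta')^\sharp$. This gives (a) and (c). Part (b) follows because $\vartheta_l^2=\theta_l'^2+\tilde o(1)$ for $l\le r_c$, and $\Psi(\vartheta_l)=0$ otherwise. ∎

### 5.2 The exceptional rows and columns

Let $\partial$ be the set of observed entries joining an exceptional node to a core node. Fitting these entries can reduce the loss by an amount of order $d$, so they cannot be neglected. However, the exceptional nodes have few parameters. After a union bound over those parameters, we may treat the noise on $\partial$ as independent of the problem on the core.

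Fix deterministic bounds $n_1=\tilde o(d)$ and $R_1=\exp(\tilde O(1))$. A *configuration* consists of:

- a core omitting at most $n_1$ nodes;
- $k\times k$ matrices $T\succeq0$ and $\Lambda\succeq I$ with $\Lambda\succeq2.2\,T$;
- a vector $\alpha_i\in\mathbb R^k$ for each exceptional node.

All these matrices and vectors are required to have norm at most $R_1$.

Consider matrices $Z\in\mathbb R^{2d\times k}$ whose rows $z_j$ vanish outside the core. On this space, define a symmetric operator $\mathcal A$ and a linear map $\mathcal B$ into $\mathbb R^\partial$ by
$$\langle Z,\mathcal AZ\rangle=\operatorname{tr}(\Lambda Z^\top Z)-\operatorname{tr}(TZ^\top XZ),\qquad(\mathcal BZ)_{ij}=\alpha_i^\top z_j,$$
where $i$ is the exceptional endpoint. Since $\|X\|\le2.01$, we have $\mathcal A\succeq I/12$. Write $Z=Z^0+Z'$, where $Z^0$ minimizes the quadratic form of $\mathcal A$ subject to $Q_c^\top Z^0=Q_c^\top Z$. For a core node $j$, put
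$$A_j=\sum_{i\sim j,\ i\text{ exceptional}}\alpha_i\alpha_i^\top,\qquad G_j=\Lambda^{-1/2}A_j\Lambda^{-1/2}.$$
Finally, let $h(x)=x/(1+x)$.

**Lemma 5.3 (Boundary noise).** *Outside a further event of probability at most $d^{-7}$, all configurations and all such $Z$ with $\|Z\|_F^2\le2kd$ satisfy*
$$\langle Z',\mathcal AZ'\rangle+|Y_\partial-\mathcal BZ|^2-|\xi_\partial|^2\ge-\sum_j\operatorname{tr}h\big(\tfrac32G_j\big)-\tilde o(d).$$

*Proof.* Put $y=(M_\natural)_\partial-\mathcal BZ^0$ and $\mathcal N=(I+\mathcal B\mathcal A^{-1}\mathcal B^\top)^{-1}$. Minimizing freely over $Z'$ bounds the left side below by
$$(\xi_\partial+y)^\top\mathcal N(\xi_\partial+y)-|\xi_\partial|^2. \tag{5}$$

Fix a configuration and the matrix $Q_c^\top Z$. Condition on $\Omega$ and on the noise within the core, assuming that the core block of $X$ has norm at most $2.01$. Then $y$ and $\mathcal N$ are fixed, while $\xi_\partial$ is standard Gaussian. The matrix $I-\mathcal N$ has rank at most $2kd$ and eigenvalues in $[0,1]$. With probability at least $1-2e^{-x}$, the Gaussian tail bounds for quadratic forms [9] and linear forms give
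$$\xi_\partial^\top(I-\mathcal N)\xi_\partial\le\operatorname{tr}(I-\mathcal N)+2\sqrt{2kdx}+2x,$$
$$y^\top\mathcal Ny+2y^\top\mathcal N\xi_\partial\ge|\mathcal Ny|^2-2\sqrt{2x}\,|\mathcal Ny|\ge-2x.$$

There are at most $(2d+1)^{n_1}$ cores. For each one, the parameters $T,\Lambda,(\alpha_i),Q_c^\top Z$ range over a convex set of dimension at most $kn_1+4k^2$ and radius $\exp(\tilde O(1))$. Every matrix inverted in forming $Z^0$ and $\mathcal N$ has inverse of norm at most $\exp(\tilde O(1))$. On the event of Lemma 3.1, both (5) and $\operatorname{tr}(I-\mathcal N)$ are therefore $\exp(\tilde O(1))$-Lipschitz in the parameters.

A net of logarithmic size $\tilde O(n_1+1)$ thus approximates both quantities within $1$. Taking $x=\tilde O(n_1+1)=\tilde o(d)$ in a union bound shows that (5) is always at least $-\operatorname{tr}(I-\mathcal N)-\tilde o(d)$.

It remains to bound this trace. For $0\le a\le1/2.2$, Lemma 3.2 gives
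$$\big((I-aX)^{-1}\big)_{jj}\le2.2/\vartheta_0+\tilde o(1)\le\tfrac32.$$
After diagonalizing $\Lambda^{-1/2}T\Lambda^{-1/2}$, we see that the diagonal $k\times k$ blocks of $(I\otimes\Lambda-X\otimes T)^{-1}$ are at most $\frac32\Lambda^{-1}$. The operator $\mathcal A$ is a principal submatrix of $I\otimes\Lambda-X\otimes T$. The Schur complement formula therefore gives $(\mathcal A^{-1})_{jj}\preceq\frac32\Lambda^{-1}$.

Group the entries of $\partial$ by their core endpoint. Since $h$ is concave, deleting the off-diagonal blocks of a positive semidefinite matrix can only increase $\operatorname{tr}h$. Since $h$ is also increasing,
$$\operatorname{tr}(I-\mathcal N)=\operatorname{tr}h(\mathcal B\mathcal A^{-1}\mathcal B^\top)\le\sum_j\operatorname{tr}h\big(\tfrac32G_j\big).\qquad∎$$

### 5.3 Comparison with the fully observed objective

We return to the minimizer and its core $I\times J$. Define
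$$C_U=\frac1d\sum_{i\in I}P_i,\qquad C_V=\frac1d\sum_{j\in J}P_j,\qquad\chi=-\log\det C_U-\log\det C_V\ge0.$$
The number $\chi$ measures the share of the second moment carried by exceptional nodes. Take a singular value decomposition
$$\sqrt D\,C_U^{1/2}\Gamma C_V^{1/2}=O_UTO_V^\top,\qquad T=\mathrm{diag}(t_1,\dots,t_k),\quad t_1\ge\dots\ge t_k.$$

**Theorem 5.4 (Lower bound).** *With $s_l=\vartheta_l+1/\vartheta_l$ as in Lemma 5.2,*
$$\frac{\mathcal E+\mathcal K}{d}\ge F_*+\frac17\Big(\chi+\sum_l\big(\mathcal J_{s_l}(t_l)-\Psi(\vartheta_l)\big)\Big)-\tilde o(1).$$

*Proof.* **Normalization.** Set $\tilde w_i=O_U^\top C_U^{-1/2}w_i$ for rows, and similarly for columns. Then
$$(U\Gamma V^\top)_{ij}=\tilde w_i^\top T\tilde w_j/\sqrt D.$$
The second moments of the $\tilde w_i$ sum to $dI$ over the core rows, and also over the core columns. Over the exceptional rows they sum to $dW_U$, where $W_U=O_U^\top(C_U^{-1}-I)O_U$. Define $W_V$ likewise. Thus
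$$\chi=\log\det(I+W_U)+\log\det(I+W_V).$$
Let $\tilde S_i$ be the covariance of $\tilde w_i$. Let $Z$ have rows $\mathbb E_q\tilde w_j$ on the core and zero rows elsewhere, so that $\|Z\|_F^2\le2kd$.

Choose orthonormal vectors $o_k,o_{k-1},\dots,o_1$, in this order, such that $Q_c^\top ZT^{1/2}o_l\in\mathcal V_l$. This is possible because each choice imposes at most $(l-1)+(k-l)=k-1$ linear constraints. Put
$$\Sigma=\sum_ls_lo_lo_l^\top,\qquad\Lambda=\max(T^{1/2}\Sigma T^{1/2},1),\qquad\alpha_i=T\,\mathbb E_q\tilde w_i/\sqrt D.$$
Note that $|\alpha_i|\le\|\Gamma\|\sqrt{kd}$. Lemmas 4.2(d) and 5.1 show that these choices form a configuration, for suitable deterministic $n_1$ and $R_1$. Let $\mathcal J$ and $\eta$ be as in Lemma 2.2.

**The loss.** By Lemma 5.1, the entries within the core contribute
$$d\big(\operatorname{tr}T^2+\|\Theta_c\|_F^2+2\langle\Xi,\Theta_c\rangle\big)-\operatorname{tr}\big(TZ^\top(\Theta_c^\sharp+X)Z\big)+\tilde o(d) \tag{6}$$
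to $\mathcal E$. Entries with two exceptional endpoints contribute at least $-\tilde o(d)$, by Lemma 3.1(d). On $\partial$, apply Jensen's inequality to the exceptional endpoint. These entries contribute at least
$$|Y_\partial-\mathcal BZ|^2-|\xi_\partial|^2+\sum_j\operatorname{tr}(A_j\tilde S_j). \tag{7}$$
Here and below, $j$ ranges over the core nodes.

**The divergence.** We drop the nonnegative terms of the exceptional nodes in Lemma 4.2(c), obtaining $\mathcal K\ge0.99\,d\chi-\sum_j\log\det\tilde S_j$. We also have
$$\operatorname{tr}\big((\Lambda+A_j)\tilde S_j\big)-\log\det\tilde S_j\ge k+\log\det\Lambda+\log\det(I+G_j)$$
and $\sum_j\tilde S_j=2dI-Z^\top Z$. The core has $2d-\tilde o(d)$ nodes, and $\log\det\Lambda=\tilde O(1)$. Summing over $j$ gives
$$\mathcal K+\sum_j\operatorname{tr}(A_j\tilde S_j)\ge0.99\,d\chi-2d\operatorname{tr}g(\Lambda)+\operatorname{tr}(\Lambda Z^\top Z)+\sum_j\log\det(I+G_j)-\tilde o(d). \tag{8}$$

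**The means.** The terms involving $Z$ in (6) and (8) add up to
$$\langle Z,\mathcal AZ\rangle-\operatorname{tr}(TZ^\top\Theta_c^\sharp Z).$$
The matrices $Z^0$ and $Z'$ are $\mathcal A$-orthogonal, and $\Theta_c^\sharp Z'=0$. With $\zeta_l=Z^0T^{1/2}o_l$, this expression is therefore at least
$$\langle Z',\mathcal AZ'\rangle+\sum_l\zeta_l^\top(s_l-\Theta_c^\sharp-X)\zeta_l\ge\langle Z',\mathcal AZ'\rangle.$$
The last inequality is Lemma 5.2(c).

Now combine (6)–(8) with Lemmas 5.2(b) and 5.3. Since $\operatorname{tr}T^2-2\operatorname{tr}g(\Lambda)=\mathcal J(T)$, we obtain
$$\mathcal E+\mathcal K\ge d(F_*+\eta+0.99\chi)-\sum_j\operatorname{tr}\big[h(\tfrac32G_j)-\log(I+G_j)\big]-\tilde o(d). \tag{9}$$

**Paying for the boundary.** For $x\ge0$ and $a\ge1$, we have $h(ax)\le ah(x)$ and $h(x)\le\log(1+x)$. Hence
$$h(\tfrac32x)-\log(1+x)\le\tfrac12h(x)\le\tfrac56\log(1+\tfrac35x).$$
All degrees are at most $1.01D$, so the sum of $A_j$ over the core columns is at most $1.01\,d\,TW_UT$. By concavity of $\log\det$ and (2), the core columns contribute at most
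$$\tfrac56d\log\det\big(I+\tfrac23\Lambda^{-1/2}TW_UT\Lambda^{-1/2}\big)\le\tfrac56d\big(\log\det(I+W_U)+\eta/12\big)$$
to the sum in (9). The core rows satisfy the same bound with $W_V$. Thus
$$\frac{\mathcal E+\mathcal K}d\ge F_*+\frac{31}{36}\eta+\Big(0.99-\frac56\Big)\chi-\tilde o(1).$$
The first claim of Lemma 2.2 completes the proof. ∎

## 6 Exact rank selection

*Proof of Theorem 1.1.* The events of Lemmas 3.1, 3.2 and 5.3 hold together with probability at least $1-d^{-5}$. Lemma 4.2 gives the existence of a minimizer and the estimate of $\tau$.

For any minimizer, Lemma 4.2(a) and Theorem 5.4 imply
$$\chi=\tilde o(1),\qquad\mathcal J_{s_l}(t_l)-\Psi(\vartheta_l)=\tilde o(1)\quad\text{for all }l.$$
The first estimate shows that $C_U$ and $C_V$ are within $\tilde o(1)$ of the identity. Hence $\sqrt D\gamma_l=(1+\tilde o(1))t_l$. Lemmas 2.1 and 5.2(a) then give
$$\sqrt D\gamma_l=(1+\tilde o(1))\theta_l\quad(l\le r_c),\qquad\sqrt D\gamma_l=\tilde o(1)\quad(l>r_c).$$
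The first relation proves part 2. For $C_0$ large, the second relation and Lemma 4.3 force $\gamma_l=0$ for every $l>r_c$.

Let $\bar U=\mathbb E_qU$ and $\bar V=\mathbb E_qV$. Lemma 4.2(c) gives $\bar U^\top\bar U=\sum_i(I-S_i)$, with the sum over rows. By Lemma 4.2(b), this matrix is positive definite on the coordinates with $\gamma_l>0$. The same holds for $\bar V$. Thus $\widehat M=\bar U\Gamma\bar V^\top$ has rank $r_c$, proving part 1.

On the core, Lemmas 4.2(a) and 5.1 bound the squared error by $Ckd\log(d)/p$. Off the core, $M_\natural$ has squared norm $\tilde o(1)\|M_\natural\|_F^2$ by incoherence. Since $W_U,W_V=\tilde o(1)$, the part of $\widehat M$ off the core has squared norm at most $\tilde o(1)(d/p)\|T\|^2$. This is at most $\tilde o(1)\|M_\natural\|_F^2$, because $\|T\|\le2\theta_1$. Part 3 follows. ∎

## 7 Conclusion and discussion

We have located the threshold at which empirical variational Bayes keeps a component of a partially observed matrix. The minimal value of $(\mathcal E+\mathcal K)/d$ makes the decision transparent. Discarding a component of strength $\theta$ costs $\theta^2$, keeping it costs $2\log(1+\theta^2)$, and the minimizer takes the cheaper option.

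Some questions remain. Unlike the fully observed theory [13], our argument is limited to square matrices and requires the width to be at most a small power of $pd$. We have not optimized the exponent $C_0$, and the dependence on $\beta$ excludes the noiseless limit. Finally, as in [12, 13], the result concerns global minimizers. Whether the usual coordinate updates reach them is a separate question.
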